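# Which Pairs of Times Make Finite Dimensional Matching Strictly Proper?

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Dimensional Matching (FDM) trains a stochastic differential equation (SDE) by scoring its joint distribution at two random times. The score is known to be strictly proper for continuous Markov processes when the law $\nu$ of the two times is equivalent to Lebesgue measure. This condition excludes fixed lags, bounded windows, and every observation scheme with a minimum spacing. We determine exactly which $\nu$ give a strictly proper score. Call a function of time *invariant* if it almost surely takes the same value at the two sampled times. For continuous Markov processes, the criterion is that no subinterval carries a nonconstant continuous invariant. For Lipschitz SDEs in dimension at least two, it is that every subinterval contains two distinct times that are sampled together. For smooth uniformly elliptic SDEs, it is that the whole time interval carries no nonconstant smooth invariant. The three criteria are distinct. For example, two fixed lags identify elliptic SDEs on $[0,T]$ exactly when their ratio is irrational and their sum is at most $T$, but they never identify planar Lipschitz SDEs.

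## 1 Introduction

Neural SDEs are generative models for time series in which neural networks give the drift and diffusion as functions of time and state. Fitting one requires an objective that can tell two path laws apart.

Zhang et al. (2025) introduced an inexpensive objective of this kind. Their method, FDM, draws two times from a measure $\nu$ and applies an ordinary scoring rule to the state at those times. They prove strict properness for continuous Markov processes when $\nu$ has an almost everywhere positive density on $[0,T]^2$. In that case the score sees every two-time distribution, and these determine a Markov law.

The choice of $\nu$ is often dictated by the data. A study may revisit each subject after one of two fixed delays, or short lags may be discarded because of measurement noise. The adjacent-timestamp objective in the appendix of Zhang et al. (2025) also samples from a measure that their theorem need not cover. We therefore ask which $\nu$ suffice.

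A natural guess is that every pair of times must be reachable from the sampled pairs by the Chapman–Kolmogorov equation and passage to limits. This guess is wrong: information also travels between overlapping pairs whose transition kernels cannot be composed.

Our contributions are:

- We give a necessary and sufficient condition on $\nu$ for continuous Markov processes, with no regularity assumption on their transition kernels.
- We do the same for Lipschitz SDEs in dimension at least two, and for smooth uniformly elliptic SDEs in every dimension.
- We show that the three conditions differ, and we compute sharp thresholds for concrete sampling schemes.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the main theorem, Section 5 applies it, and Section 6 describes its limitations. The proofs are in the appendices.

## 2 Related Work

### 2.1 Scoring Rules and Identifiability

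Gneiting & Raftery (2007) give the general theory of proper scoring rules. Pacchiardi et al. (2024) use them for discrete-time forecasting, and Issa et al. (2023) score entire paths with signature kernels. The closest result to ours is the sufficient condition of Zhang et al. (2025). We know of no earlier characterization of the sets of time pairs that determine a Markov law.

Identification from one-time marginals is the case where $\nu$ lives on the diagonal. It fails even for continuous Markov martingales (Beiglböck et al., 2021), and it holds under structural assumptions such as an autonomous gradient drift out of equilibrium (Guan et al., 2025). Identification of an autonomous model from one lag is the aliasing problem (Phillips, 1973). Our coefficients may depend on time, as they do in a Neural SDE, so the position of a sampled pair matters as well as its lag.

### 2.2 Backward Uniqueness

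The elliptic criterion rests on the backward uniqueness theorem of Lions & Malgrange (1960). The Lipschitz criterion needs an SDE for which backward uniqueness fails. We construct one as a tool, using ideas from the following sources.

Pliś (1963) and Miller (1974) make a solution vanish by driving it through ever higher frequencies. Rowan (2025) moves one Fourier mode exactly onto another by planting a small seed, letting diffusion make it dominant, and removing the error with a Newton iteration in time. We run that scheme on many modes at once. We order the stages from fine scales to coarse ones, as Hess-Childs & Rowan (2025) do.

## 3 Preliminaries

**Model classes.** Fix $T>0$. We consider three nested classes of laws on $C([0,T];\mathbb R^d)$.

- $\mathcal M_d$ consists of all continuous Markov processes.
- $\mathcal L_d$ consists of the solutions of $dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dB_t$ with $\mathbb E|X_0|^2<\infty$, where both $c=\mu$ and $c=\sigma$ satisfy
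$$|c(t,x)-c(u,y)|\le C|x-y|+C(1+|x|)|t-u|.$$
- $\mathcal E_d$ is the subclass of $\mathcal L_d$ in which $\mu,\sigma$ and all their derivatives are bounded, $\sigma\sigma^\top$ is uniformly positive definite, and the law of $X_0$ has full support.

**The FDM score.** Let $s$ be a bounded, jointly measurable, strictly proper scoring rule on $\mathbb R^{2d}$, with larger values better. An example is $s(P,z)=\mathbb E\,k(Z,z)-\frac12\mathbb E\,k(Z,Z')$, where $k$ is a Gaussian kernel and $Z,Z'\sim P$ are independent. For a Borel probability measure $\nu$ on $[0,T]^2$, put
$$\bar s_\nu(\mathbb P_X,y)=\int s\big(\mathbb P_{(X_t,X_u)},(y_t,y_u)\big)\,\nu(dt,du).$$
We call $\bar s_\nu$ *strictly proper on a class* if, for each $\mathbb P_Y$ in the class, $\mathbb P_Y$ is the only maximizer of $\mathbb E\,\bar s_\nu(\cdot,Y)$ in the class.

**Sampled pairs.** Let $K$ be the union of the support of $\nu$ and its reflection in the diagonal. Say that $X$ and $Y$ *agree at* $(t,u)$ if $(X_t,X_u)\overset d=(Y_t,Y_u)$.

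By Fubini's theorem and strict properness of $s$, the law $\mathbb P_X$ is a maximizer exactly when $X$ and $Y$ agree at $\nu$-almost every pair. The set of pairs at which continuous processes agree is closed. Hence $\bar s_\nu$ is strictly proper on a class if and only if any two members that agree on $K$ have the same law.

## 4 Strictly Proper Sampling Measures

### 4.1 The Characterization

**Definition 1.** Let $I$ be an open subinterval of $[0,T]$, or $[0,T]$ itself. A continuous function $f:I\to\mathbb R$ is *invariant on $I$* if $f(t)=f(u)$ for $\nu$-almost every $(t,u)\in I^2$, or equivalently for every $(t,u)\in K\cap I^2$.

All intervals below are nonempty. Consider three conditions on $\nu$.

- **(M)** On every open interval, every continuous invariant is constant.
- **(L)** For every open interval $I$, we have $\nu\{(t,u)\in I^2:t\ne u\}>0$.
- **(E)** Every $C^\infty$ invariant on $[0,T]$ is constant.

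**Theorem 2.** *Let $\nu$ be any Borel probability measure on $[0,T]^2$.*

*(a) For $d\ge1$, $\bar s_\nu$ is strictly proper on $\mathcal M_d$ if and only if (M) holds.*

*(b) For $d\ge2$, $\bar s_\nu$ is strictly proper on $\mathcal L_d$ if and only if (L) holds. Condition (L) is also sufficient when $d=1$.*

*(c) For $d\ge1$, $\bar s_\nu$ is strictly proper on $\mathcal E_d$ if and only if (E) holds.*

Condition (L) is exactly (M) with "smooth" in place of "continuous". If (L) fails on $I$, then $f(t)=t$ is invariant there. If (L) holds, Rolle's theorem shows that the derivative of a smooth invariant has a dense set of zeros. In particular, (M) $\Rightarrow$ (L) $\Rightarrow$ (E).

Thus passing from Markov processes to SDEs removes the rough obstructions, and adding ellipticity removes the local ones. The necessity of (L) comes from the following statement, which shows that local obstructions survive in $\mathcal L_d$.

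**Theorem 3.** *Let $d\ge2$ and let $I\subset[0,T]$ be an open interval. There are two different laws in $\mathcal L_d$ that agree at every $(t,t)$ and at every $(t,u)\notin I^2$. For $d\ge3$, their coefficients can be taken $C^\infty$ and compactly supported.*

So deleting an arbitrarily small square on the diagonal from the uniform measure destroys strict properness on $\mathcal L_d$. This happens although every time in $I$ is still compared with every time outside it.

### 4.2 Why Invariants Appear

Given two candidates $X,Y$ and times $a<b$, follow $X$ until a switching time $r$ and follow $Y$ afterwards. Let $F(r)$ be the expectation of a test function of the states at $a$ and $b$.

Moving $r$ across a sampled pair does not change $F$, so $F$ is invariant. It is always continuous, even when the transition kernels are not. If invariants are constant, then $F(a)=F(b)$, which says that $X$ and $Y$ agree at $(a,b)$.

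This interpolation is the one behind Duhamel's formula. Moving the switch back and forth is analogous to the zigzags of Isbell (1966). Conversely, a nonconstant invariant can be used as a rotation angle or a change of clock that no sampled pair detects.

## 5 Examples

**Corollary 4.** *Let $d\ge2$ and $0<h,h_1,h_2<T$. Table 1 states when $\bar s_\nu$ is strictly proper.*

**Table 1.** In the first five rows, $\nu$ is uniform on the indicated set of pairs.

| Sampled pairs $(t,u)$ | $\mathcal M_d$ | $\mathcal L_d$ | $\mathcal E_d$ |
|---|---|---|---|
| Short lags: $0<u-t<h$ | yes | yes | yes |
| Long lags: $u-t\ge h$ | no | no | iff $h\le T/2$ |
| One anchor: $t=t_0$ | no | no | yes |
| One lag: $u-t=h$ | no | no | no |
| Two lags: $u-t\in\{h_1,h_2\}$ | no | no | iff $h_1/h_2\notin\mathbb Q$ and $h_1+h_2\le T$ |
| Level pairs of a rough function | no | yes | yes |
| Ascents of a Brownian path | yes | yes | yes |

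For the sixth row, take a continuous function $w$ that is monotone on no interval. In each interval with rational endpoints, choose $t<u$ with $w(t)=w(u)$, and let $\nu$ consist of atoms at these pairs. This example shows that arbitrarily short lags near every time need not identify a Markov process.

For the last row, fix a typical Brownian path $w$ and let $\nu$ be uniform on $\{t<u:w(t)<w(u)\}$. The relation $\{t\le u:w(t)\le w(u)\}$ is closed and transitive. Composing kernels and taking limits therefore never reaches a pair with $w(t)>w(u)$. Theorem 2 nevertheless determines the distributions at those pairs.

## 6 Conclusion, Limitations, and Future Work

Whether FDM identifies a model is decided by the real functions of time that the sampling measure cannot distinguish from constants. The model class determines which functions count.

Our results concern the population objective and give no estimation rates. They assume an observed Markov state, and so do not cover a Neural SDE with a non-injective readout. For possibly degenerate SDEs in dimension one, we prove only that (L) is sufficient. In dimension two, our counterexample uses the factor $1+|x|$ in the definition of $\mathcal L_d$. Finding the exact one-dimensional criterion, and quantitative forms of all three, are natural next steps.

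## A Proof of Theorem 2(a)

### A.1 Sufficiency

Assume (M), and let $X,Y$ be continuous Markov processes that agree on $K$. Since (L) holds and $K$ is closed, $K$ contains the diagonal. So $X_r$ and $Y_r$ have a common law $\pi_r$ for every $r$.

Fix $a<b$ and continuous $\phi,\psi:\mathbb R^d\to[-1,1]$. For $r\in[a,b]$, the Markov property gives Borel functions $\phi_r,\psi_r$, bounded by one, with
$$\phi_r(X_r)=\mathbb E[\phi(X_a)\mid X_q,\ q\ge r],\qquad \psi_r(Y_r)=\mathbb E[\psi(Y_b)\mid Y_q,\ q\le r].$$
Both are unique $\pi_r$-almost everywhere. Define
$$F(r)=\int\phi_r\psi_r\,d\pi_r=\mathbb E[\phi(X_a)\psi_r(X_r)]=\mathbb E[\phi_r(Y_r)\psi(Y_b)].$$
Then $F(a)=\mathbb E[\phi(Y_a)\psi(Y_b)]$ and $F(b)=\mathbb E[\phi(X_a)\psi(X_b)]$.

*Invariance.* Let $(t,u)\in K$ with $a\le t<u\le b$. Then
$$F(u)=\mathbb E[\phi_t(X_t)\psi_u(X_u)]=\mathbb E[\phi_t(Y_t)\psi_u(Y_u)]=F(t).$$
The outer equalities are the tower property. The middle one is agreement at $(t,u)$.

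*Continuity.* For any bounded continuous $g$ and any $q\in[a,b]$,
$$\big|F(q)-\mathbb E[\phi(X_a)g(X_q)]\big|\le\int|\psi_q-g|\,d\pi_q=\mathbb E|\psi_q(Y_q)-g(Y_q)|.\tag{1}$$
Let $r_n\uparrow r$. By path continuity, $Y_r$ is measurable with respect to $\sigma(Y_q:q<r)$. Martingale convergence therefore gives $\psi_{r_n}(Y_{r_n})\to\psi_r(Y_r)$ in $L^1$. Also $g(X_{r_n})\to g(X_r)$ and $g(Y_{r_n})\to g(Y_r)$ in $L^1$. Applying (1) at $r_n$ and at $r$ yields
$$\limsup_n|F(r_n)-F(r)|\le2\int|\psi_r-g|\,d\pi_r.$$
Bounded continuous functions are dense in $L^1(\pi_r)$, so $F$ is left-continuous. Reversing time and exchanging $(X,\phi,a)$ with $(Y,\psi,b)$ proves right-continuity.

By (M), $F$ is constant on $(a,b)$, and hence $F(a)=F(b)$. Thus $X$ and $Y$ agree at all pairs. Markov processes with the same two-time distributions have the same law (Zhang et al., 2025, Appendix A). ∎

### A.2 Necessity

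Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, with its uniform probability measure.

**Lemma 5.** *Some continuous $g:\mathbb T\to\mathbb R$ is injective on a Borel set of full measure.*

*Proof.* Let $O_k\subset C(\mathbb T)$ consist of the functions $g$ for which there is a compact set $C_k$ of measure greater than $1-2^{-k}$ such that $g(x)\neq g(y)$ whenever $x,y\in C_k$ are at distance at least $1/k$.

The set $O_k$ is open by compactness. It is dense, because a continuous function can be approximated by one that takes distinct constant values on finitely many short closed arcs of nearly full total measure. By Baire's theorem there is $g\in\bigcap_kO_k$. This $g$ is injective on $\liminf_k C_k$, which has full measure by the Borel–Cantelli lemma. ∎

Suppose $f$ is a nonconstant continuous invariant on $I=(a,b)$. Replacing it by $\arctan f$, assume $|f|<\pi/2$. Let $\Theta$ be uniform on $\mathbb T$, let $\alpha(t)=\operatorname{dist}(t,\mathbb R\setminus I)$, and set
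$$X_t=\alpha(t)g(\Theta),\qquad Y_t=\alpha(t)g(\Theta+f(t)),$$
with both equal to zero outside $I$. For $d>1$, append zero coordinates.

Both processes are continuous. They are also Markov. At a time $t\le a$ the past is deterministic, and at a time $t\ge b$ the future is deterministic. At a time $t\in I$ the present determines $\Theta$ almost surely, since an injective Borel map has a Borel inverse.

The one-time laws coincide, so $X$ and $Y$ agree at each pair with a time outside $I$. They also agree on $K\cap I^2$, because there $f(t)=f(u)$ and $\Theta+f(t)$ is uniform.

Finally, take $t,u\in I$ with $f(t)\ne f(u)$. Almost surely $X_t/\alpha(t)=X_u/\alpha(u)$, while $Y_t/\alpha(t)\ne Y_u/\alpha(u)$. So the laws differ. ∎

## B Proofs of Theorem 2(b) and Theorem 3

### B.1 Sufficiency

Assume (L). Let $X,Y$ have laws in $\mathcal L_d$, with generators $A_r,\tilde A_r$, and suppose they agree on $K$. For each $r$ there are $(t_n,u_n)\in K$ with $t_n<u_n$ and $t_n,u_n\to r$. In particular, $X_r$ and $Y_r$ have a common law $\pi_r$.

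For $\phi\in C_b$ and $\psi\in C_c^\infty$, Itô's formula and bounded convergence give
$$\frac{\mathbb E[\phi(X_{t_n})(\psi(X_{u_n})-\psi(X_{t_n}))]}{u_n-t_n}\longrightarrow\int\phi\,A_r\psi\,d\pi_r.$$
The left side is the same for $Y$. Hence $A_r\psi=\tilde A_r\psi$ holds $\pi_r$-almost everywhere, for every $r$. So $Y$ solves the martingale problem for $(A_r)$ with initial law $\pi_0$. That problem is well posed for Lipschitz coefficients, and the laws coincide. ∎

Necessity follows from Theorem 3, applied to an interval on which (L) fails. The rest of this appendix proves that theorem.

### B.2 Erasing an Angle

**Proposition 6.** *There are $C^\infty$ functions $b,\sigma_1,\sigma_2$, vanishing for $t\notin(0,1)$, such that the equation*
$$d\varphi_t=b(t,\varphi_t,\zeta_t)\,dt+\sigma_1(t)\,dB_t,\qquad d\zeta_t=\sigma_2(t)\,dB_t\tag{2}$$
*on $\mathbb T^2$ has the following property. If $\varphi_0$ is any fixed point and $\zeta_0$ is uniform, then $(\varphi_1,\zeta_1)$ is uniform. Moreover, $b$ is a sum of terms supported on disjoint time intervals on which $\sigma_1=\sigma_2=0$.*

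The absence of drift in $\zeta$ is what will let us pass from the torus to the plane.

**Moves.** Write $x=(x_1,x_2)\in\mathbb T^2$ and $e_\xi(x)=e^{i\xi\cdot x}$. Let $\|\cdot\|$ be the $L^1$ norm for the uniform probability measure. We use two operations on densities.

- A *blur* with vector $w\in\mathbb R^2$ adds $\sqrt2Zw$ to the state, where $Z$ is standard normal. It multiplies $e_\xi$ by $e^{-(\xi\cdot w)^2}$. Its $l$-size is $|w|$.
- A *push* with a smooth real function $\beta$ is the time-one flow of the vector field $(-\beta,0)$. It acts as $e^D$, where $Df=\partial_1(\beta f)$. Its $l$-size is $\|\beta\|_{C^l}$.

Both are $L^1$ contractions and commute with complex conjugation. Both preserve
$$H=\{f\in L^1:\hat f(\xi)=0\text{ whenever }\xi_1=0\}.$$
For smooth $f$, the functions $Df$ and $e^Df-f$ lie in $H$, and Taylor's formula gives
$$\|e^Df-f\|\le\|Df\|,\qquad\|e^Df-f-Df\|\le\tfrac12\|D^2f\|.\tag{3}$$

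A *program* is a countable, totally ordered family of moves $m_i$. Write $|m_i|_l$ for their sizes, and put
$$\operatorname{cost}_{l,\gamma}=\sum_i|m_i|_l^\gamma\qquad(l\ge1,\ 0<\gamma\le1).$$

**Lemma 7.** *If all its costs are finite, a program is carried out by an equation of the form (2) with smooth coefficients. The moves occupy disjoint subintervals of $[0,1]$, in order, of total length one.*

*Proof.* Discard moves of size zero, and give $m_i$ the duration
$$\Delta_i=\sum_{l\ge1}2^{-l}\,|m_i|_l^{1/(l+2)}\big/\operatorname{cost}_{l,1/(l+2)}.$$
Then $\sum_i\Delta_i=1$ and $|m_i|_l\le C_l\Delta_i^{l+2}$. Start $m_i$ at time $t_i=\sum_{i'<i}\Delta_{i'}$.

Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and let $\chi_i(t)=\Delta_i^{-1/2}\chi((t-t_i)/\Delta_i)$. A blur contributes $\sqrt2\chi_iw$ to $(\sigma_1,\sigma_2)$, and a push contributes $-\chi_i^2\beta$ to $b$. The $C^l$ norm of either contribution is at most $C_l\Delta_i^{-l-1}|m_i|_l\le C_l'\Delta_i$. So the sums converge in every $C^l$. ∎

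The evolution $U_{t,u}$ of measures under (2) is linear and weakly continuous in $(t,u)$. The effect of an infinite sequence of consecutive moves is therefore the weak limit of the effects of its initial segments, along any subsequence. We describe programs through these limits.

**Lemma 8.** *There is an integer $R_*$ with the following property. Let $R\ge R_*$ be an integer, let $\varepsilon=e^{-R^{3/2}}$, and let $\ell\in\{(1,0),(0,1)\}$. For each $\xi\in\mathbb Z^2$ with $|\xi|_\infty\le R$, let $r_\xi\in H$ have Fourier support in $\xi+\mathbb Z\ell$, with $r_{-\xi}=\overline{r_\xi}$ and $\|r_\xi\|\le\varepsilon$. Then a single sequence of moves sends every $e_\xi+r_\xi$ to $c_\xi e_\xi$, where $\frac12\le|c_\xi|\le2$. Its costs are at most $C_{l,\gamma}/R$.*

*Proof.* Put $n=2R+1$, let $\ell'$ be the other basis vector, and write $\xi=k\ell+k'\ell'$. We first describe one round of moves, assuming $\|r_\xi\|\le\eta\le\frac14$ and using a parameter $\tau\le n^{-10}$.

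*Step 1: the linearized round.* Let $p=np_1+p_2$, with $0\le p_1,p_2<n$, run in increasing order up to $p_*=n^2-1$. At step $p$, blur with $w_p$ and then push with $\beta_p(\ell\cdot x)$. Take $w_p=\sqrt\tau(\ell+\ell')$ if $p_2=0<p_1$, and $w_p=\sqrt\tau\,\ell$ otherwise.

Set $q_p(\xi)=\sum_{p'\le p}(\xi\cdot w_{p'})^2$. Then
$$q_p(\xi+j\ell)-q_p(\xi)=\tau(p+1)j^2+2j\tau\big[k+p_1(k'+nk)+p_2k\big].\tag{4}$$
Let $G_p$ and $e^{D_p}$ denote the two moves of step $p$. Just before push $p$, the zeroth- and first-order parts of the state are
$$f_p^0=e^{-q_p(\xi)}e_\xi,\qquad f_0^1=G_0r_\xi,\qquad f^1_{p+1}=G_{p+1}(f_p^1+D_pf_p^0).$$
The first-order output is $f_{p_*}^1+D_{p_*}f_{p_*}^0$. Its coefficient at $\xi+j\ell$ is $e^{-q_{p_*}(\xi+j\ell)}$ times
$$\hat r_\xi(\xi+j\ell)+i(\xi+j\ell)_1\sum_p\hat\beta_p(j)\,e^{q_p(\xi+j\ell)-q_p(\xi)}.\tag{5}$$

*Step 2: making (5) vanish for $j\ne0$.* Fix $j\ge1$ and put $\lambda=e^{2j\tau}$. We seek a polynomial $\sum_pa_pz_1^{p_1}z_2^{p_2}$ whose value at the node $(\lambda^{k'+nk},\lambda^k)$ is
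$$i\lambda^{-k}\,\hat r_\xi(\xi+j\ell)\big/(\xi+j\ell)_1$$
for every $\xi$. When the denominator vanishes, so does the numerator, because $r_\xi\in H$. In that case we prescribe the value zero. The Lagrange polynomial of the node is
$$\prod_{|m|\le R,\ m\ne k}\frac{z_2-\lambda^m}{\lambda^k-\lambda^m}\ \prod_{|m|\le R,\ m\ne k'}\frac{z_1-\lambda^{m+nk}}{\lambda^{k'+nk}-\lambda^{m+nk}}.$$
It has $2n-2$ factors. The absolute coefficients of each factor sum to at most $\lambda^{2n^2}/\tau$, since all exponents lie in $[-n^2,n^2]$ and $\lambda-1\ge2\tau$. Hence
$$\sum_p|a_p|\le n^2\eta\,\tau^{2-2n}\lambda^{4n^3}\le3n^2\eta\,\tau^{2-2n}e^{\tau j^2/2},$$
where we used $8n^3j\le j^2/2+32n^6$.

Define $\hat\beta_p(j)=e^{-\tau(p+1)j^2}a_p$, $\hat\beta_p(-j)=\overline{\hat\beta_p(j)}$, and $\hat\beta_p(0)=0$. By (4), expression (5) vanishes for $j\ge1$. It also vanishes for $j\le-1$, because its value at $(\xi,-j)$ is the conjugate of its value at $(-\xi,j)$. Summing over $j$ gives
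$$\sum_p\|\beta_p\|_{C^l}\le C_l\,\tau^{-2n-l}\eta.\tag{6}$$

*Step 3: the error.* Let $\delta=\tau^{-2n-2}\eta$. By (6), $f_p^1$ is the image under $G_p$ of a function with norm at most $Cn\delta$ and Fourier support in $\xi+\mathbb Z\ell$. Since $|(\xi+j\ell)\cdot w_p|\ge\sqrt\tau\,(|j|-n)$,
$$\|f_p^1\|_{C^1}\le Cn\delta\sum_j(n+|j|)e^{-\tau(|j|-n)_+^2}\le Cn\delta/\tau.$$
The defect at push $p$ is
$$e^{D_p}(f_p^0+f_p^1)-(f_p^0+f_p^1+D_pf_p^0).$$
It lies in $H$, and by (3) its norm is at most $\frac12\|D_p^2f_p^0\|+\|D_pf_p^1\|$. All moves are contractions. So for large $R_*$, the accumulated error is at most
$$Cn^2\delta^2+Cn\delta^2/\tau\le\tfrac12\tau^{-5n}\eta^2.$$

The round therefore sends $e_\xi+r_\xi$ to $c'_\xi(e_\xi+r'_\xi)$, where
$$c'_\xi=e^{-q_{p_*}(\xi)}(1+\hat r_\xi(\xi)),\qquad|c'_\xi-1|\le n^4\tau+\eta,\qquad\|r'_\xi\|\le\tau^{-5n}\eta^2.$$
The new errors lie in $H$ and satisfy $r'_{-\xi}=\overline{r'_\xi}$. Their Fourier supports stay in $\xi+\mathbb Z\ell$, because all the moves commute with translations along $\ell'$.

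*Step 4: iteration.* In round $i=0,1,\dots$, use
$$\tau_i=\exp\big(-(i+1)R^{1/4}\big),\qquad\eta_i=\exp\big(-(3/2)^iR^{3/2}\big).$$
For large $R_*$ and all $i$, we have $\tau_i\le n^{-10}$ and $\tau_i^{-5n}\le\eta_i^{-1/2}$. The error after round $i$ is then at most $\eta_{i+1}$. Also $\sum_i(n^4\tau_i+\eta_i)\le\frac14$. So the states at the ends of the rounds converge to $c_\xi e_\xi$ with $\frac12\le|c_\xi|\le2$.

For fixed $l$, the quantity $\tau_i^{-l-1/2}\eta_i^{1/2}$ is bounded uniformly in $i$ and $R$. By (6), each of the $2n^2$ moves of round $i$ has $l$-size at most $C_l\tau_i^{1/2}$. The costs are thus at most $C_{l,\gamma}n^2\sum_i\tau_i^{\gamma/2}\le C'_{l,\gamma}/R$. ∎

**Lemma 9.** *Let $N\ge1$ be an integer and let $\ell,\ell'$ be the two basis vectors. Let $\Sigma\subset\{\xi\in\mathbb Z^2:|\xi|_\infty\le2N\}$, and suppose $\xi_1\ge1$ and $\xi\cdot\ell'\ge N/2$ on $\Sigma$. There is a program, with costs at most $C_{l,\gamma}N^{-\gamma/8}$, that*

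- *sends $e_{\pm\xi}$ to a multiple of $e_{\pm(\xi+8N\ell)}$ for each $\xi\in\Sigma$, and*
- *sends every other $e_\xi$ with $|\xi|_\infty\le2N$ to a multiple of itself.*

*Proof.* Put $h=8N\ell$, $R=\max(10N,R_*)$ and $\varepsilon=e^{-R^{3/2}}$. The four sets $\pm\Sigma$, $\pm(\Sigma+h)$ are disjoint and avoid the line $\xi_1=0$. The last two lie in $\{2N<|\xi|_\infty\le R\}$. In both applications of Lemma 8 below, errors at opposite modes are conjugate, and all unspecified errors are zero.

First apply Lemma 8 with $r_\xi=-\varepsilon e_{\xi+h}$ for $\xi\in\Sigma$. By linearity,
$$e_\xi=(e_\xi-\varepsilon e_{\xi+h})+\varepsilon e_{\xi+h}\ \longmapsto\ c_\xi e_\xi+\varepsilon c_{\xi+h}e_{\xi+h}.$$

Next blur with $w=R^{7/8}N^{-1}(\ell'-\ell/32)$, which has size at most $CN^{-1/8}$. For $\xi\in\Sigma$, the number $\omega=\xi\cdot(\ell'-\ell/32)$ is at least $7N/16$. Hence
$$(\xi\cdot w)^2-((\xi+h)\cdot w)^2=R^{7/4}N^{-2}\big[\omega^2-(\omega-N/4)^2\big]\ge R^{7/4}/8.$$
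The state is now a multiple of $e_{\xi+h}+\eta_\xi e_\xi$, where $|\eta_\xi|\le4\varepsilon^{-1}e^{-R^{7/4}/8}$. After enlarging $R_*$, this is at most $\varepsilon$.

Finally apply Lemma 8 with $r_{\xi+h}=\eta_\xi e_\xi$. Each of the three steps maps the remaining modes with $|\xi|_\infty\le2N$ to multiples of themselves. ∎

*Proof of Proposition 6.* For $j\ge0$, define *stage $j$* as follows. Start from $\Sigma=\{(m,0):2^j\le m\le2^{j+1}\}$. Apply Lemma 9 successively with $N=2^j8^k$ for $k=0,1,\dots$, taking $\ell=(0,1)$ for even $k$ and $\ell=(1,0)$ for odd $k$. After each application, replace $\Sigma$ by $\Sigma+8N\ell$. The shifted coordinate then lies in $[6N,10N]$, so the hypotheses hold for the next application.

The frequencies in $\Sigma$ tend to infinity. The weak limit of the corresponding states therefore has no nonzero Fourier coefficient. Thus stage $j$ sends $e_{(m,0)}$ to zero when $2^j\le|m|\le2^{j+1}$. When $|m|<2^j$, it sends $e_{(m,0)}$ to a multiple of itself, since first coordinates in $\Sigma$ never decrease.

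Run the stages in the order $\dots,2,1,0$. The costs are at most $C_{l,\gamma}\sum_{j,k}(2^j8^k)^{-\gamma/8}<\infty$, so Lemma 7 gives an equation (2).

Let $t_j\downarrow0$ be the starting time of stage $j$. For $m\ne0$, we have $U_{t_j,1}e_{(m,0)}=0$ for all large $j$, and hence $U_{0,1}e_{(m,0)}=0$. In the same way, conservation of mass gives $U_{0,1}1=1$.

For continuous $\psi$ and uniform $\zeta_0$, the continuous function $\varphi_0\mapsto\mathbb E\,\psi(\varphi_1,\zeta_1)$ therefore has the same Fourier coefficients as the constant $\int\psi$. So it equals that constant. ∎

### B.3 From the Torus to the Cylinder

**Lemma 10.** *There is an equation on $\mathbb T\times\mathbb R$ of the form*
$$d\theta_t=\tilde b(t,\theta_t,y_t)\,dt+\alpha_1(t)\,dB_t,\qquad dy_t=\alpha_2(t)\,dB_t,\tag{7}$$
*with $C_b^\infty$ coefficients vanishing for $t\notin(0,1)$, and a number $v_*>0$, with the following property. If $\theta_0$ is any fixed point and $y_0\sim N(0,v_*)$, then $(\theta_1,y_1)\sim\mathrm{Unif}\otimes N(0,1)$.*

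*Proof.* Lift $\zeta$ in (2) to $\mathbb R$, and start from the $\sigma$-finite measure $\delta_{\theta_0}\otimes d\zeta$. By periodicity and Proposition 6, the measure at time one is $\mathrm{Unif}\otimes d\zeta$.

Let $g_v$ be the $N(0,v)$ density, and weight paths by $g_1(\zeta_1)$. This gives a probability measure under which $(\varphi_1,\zeta_1)\sim\mathrm{Unif}\otimes N(0,1)$. It is the Doob transform by $g_{v(t)}(\zeta_t)$, where $v(t)=1+\int_t^1\sigma_2^2$. Under it, $\zeta_0\sim N(0,v(0))$, and by Girsanov's theorem
$$d\tilde B=dB+(\sigma_2\zeta/v)\,dt$$
defines a Brownian motion.

Put $\kappa(t)=\int_0^t\sigma_1\sigma_2$, $y=\zeta/v$ and $\theta=\varphi+\kappa y$. Itô's formula gives
$$dy=(\sigma_2/v)\,d\tilde B,\qquad d\theta=b(t,\theta-\kappa y,vy)\,dt+(\sigma_1+\kappa\sigma_2/v)\,d\tilde B.$$
The functions $v$ and $\kappa$ are bounded, and they are constant on each interval occupied by a push. So the series for the new drift converges in every $C_b^l$, as in Lemma 7.

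Take $v_*=1/v(0)$. The terminal state $(\varphi_1+\kappa(1)\zeta_1,\zeta_1)$ has the stated law. ∎

### B.4 Proof of Theorem 3

Let $I=(a,a')$. We define $X$ and $Y$ on $\mathbb T\times\mathbb R$. Both start at $(0,0)$ and are at rest outside $I$. Inside $I$ they pass through four consecutive phases.

1. Make $\theta$ uniform, keeping $y=0$. To do so, first add Gaussian noise, which gives $\theta$ a smooth positive density. Its rescaled distribution function is a circle diffeomorphism $\Psi$ that maps this law to the uniform law. Then follow the isotopy $(1-\chi(t))\,\mathrm{id}+\chi(t)\Psi$, where $\chi$ is a smooth step from $0$ to $1$.
2. Keep $X$ at rest, and rotate the angle of $Y$ smoothly through $\pi$.
3. Add $N(0,v_*)$ noise to $y$.
4. Run Lemma 10, rescaled in time.

Each process solves an equation of the form (7) with $C_b^\infty$ coefficients. The laws differ, because only $Y$ moves in phase 2. The one-time laws coincide, because rotation preserves the uniform law.

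Let $r$ be the end of phase 2, and take $t\le u$ with $(t,u)\notin I^2$. There are three cases.

- If $t\le a$, the state at $t$ is deterministic, so the processes agree at $(t,u)$.
- If $t\ge r$, they agree because they have the same law on $[r,T]$.
- If $a<t<r$, then $u\ge a'$. By Lemma 10, the state at $u$ is independent of the path up to time $r$. Both two-time laws are then the product of the common marginals.

To pass to the plane, use the injective map $z=e^{y+i\theta}$. With $c=\alpha_2+i\alpha_1$, equation (7) becomes
$$dz=z\Big(i\tilde b(t,\arg z,\log|z|)+\tfrac12c(t)^2\Big)dt+z\,c(t)\,dB_t.$$
The gradients of $\arg z$ and $\log|z|$ have length $1/|z|$. So the coefficients, extended by zero at the origin, are uniformly Lipschitz in $z$. Their time derivatives are bounded by $C|z|$. Both laws are therefore in $\mathcal L_2$.

For $d\ge3$, work on $\mathbb T^2$ instead. In phase 3, make the second angle uniform by the method of phase 1. In phase 4, use Proposition 6. Embed $\mathbb T^2$ smoothly in $\mathbb R^d$, and extend the coefficients given by Itô's formula to smooth compactly supported functions. ∎

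## C Proof of Theorem 2(c)

We use two classical facts about the transition operators $P_{t,u}$ of an SDE with uniformly elliptic $C_b^\infty$ coefficients.

- **Regularity** (Friedman, 1964). For $t<u$, the transition density is smooth, positive and bounded. The operators are bounded on $L^2(\mathbb R^d)$. For $\phi,\psi\in C_c^\infty$, the maps $r\mapsto P_{0,r}^*\phi$ and $r\mapsto P_{r,T}\psi$ are $C^\infty$ from $[0,T]$ to $L^2$.
- **Backward uniqueness** (Lions & Malgrange, 1960). Both $P_{t,u}$ and $P_{t,u}^*$ are injective on $L^2$. Consequently both have dense range.

**Sufficiency.** Assume (E). Let $X,Y$ have laws in $\mathcal E_d$, with transition operators $P,\tilde P$, and suppose they agree on $K$. All one-time laws have full support, and the kernels are continuous. Hence $P_{t,u}=\tilde P_{t,u}$ for $(t,u)\in K$ with $t<u$. For such a pair,
$$P_{0,u}\tilde P_{u,T}=P_{0,t}\tilde P_{t,u}\tilde P_{u,T}=P_{0,t}\tilde P_{t,T}.$$
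So for $\phi,\psi\in C_c^\infty$, the function $F(r)=\langle P_{0,r}^*\phi,\tilde P_{r,T}\psi\rangle$ is a smooth invariant on $[0,T]$. By (E) it is constant. It follows that, for all $t<u$,
$$P_{0,t}\,(P_{t,u}-\tilde P_{t,u})\,\tilde P_{u,T}=0.$$
The left factor is injective and the right factor has dense range. Hence $P_{t,u}=\tilde P_{t,u}$.

It remains to compare the initial laws. Since $K$ is nonempty, $X_u\overset d=Y_u$ for some $u$. If $u>0$, the densities at any time $r\in(0,u)$ lie in $L^2$, and they are equal because $P_{r,u}^*$ is injective. Letting $r\downarrow0$ gives $X_0\overset d=Y_0$.

**Necessity.** Let $f$ be a nonconstant smooth invariant, normalized so that $f(0)=0$ and $|f'|\le\frac12$. Put $V(x)=\sqrt{1+|x|^2}$, and let $Z$ be the stationary solution of
$$dZ=-\nabla V(Z)\,dt+\sqrt2\,dB,$$
whose density is proportional to $e^{-V}$. Set $X_t=Z_t$ and $Y_t=Z_{t+f(t)}$.

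The process $Y$ has drift $-(1+f')\nabla V$ and diffusion coefficient $\sqrt{2(1+f')}\,\mathrm{Id}$, so both laws are in $\mathcal E_d$. By stationarity, $X$ and $Y$ agree whenever $f(t)=f(u)$. Their quadratic variations differ, so their laws differ. ∎

## D Proof of Corollary 4

**Short lags.** Every invariant is locally constant, so (M) holds.

In the next four cases (L) visibly fails, so only (E) needs to be decided.

**Long lags.** The invariants on $[0,T]$ are the continuous functions that are constant on $[0,T-h]\cup[h,T]$. This set is all of $[0,T]$ exactly when $h\le T/2$.

**One anchor.** Every invariant on $[0,T]$ equals $f(t_0)$ everywhere.

**One lag.** The function $\sin(2\pi t/h)$ is invariant.

**Two lags.** The invariants are the continuous functions on $[0,T]$ with periods $h_1$ and $h_2$. The threshold is that of Fine & Wilf (1965), and we include the short argument. If $h_1/h_2$ is rational, a sine with a common period is invariant. Otherwise, consider the irrational rotation of $[0,h_1+h_2)$ given by
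$$\rho(t)=\begin{cases}t+h_1,&t<h_2,\\ t-h_2,&t\ge h_2.\end{cases}$$

If $h_1+h_2\le T$, an invariant is constant along the dense orbits of $\rho$. It is therefore constant on $[0,h_1+h_2]$, and by periodicity on $[0,T]$.

If $h_1+h_2>T$, choose an orbit that avoids $0$ and $T$. It enters $(T,h_1+h_2)$ infinitely often in both directions, so it contains a finite maximal run $C\subset(0,T)$. Two points of $[0,T]$ that differ by $h_1$ or $h_2$ are consecutive on an orbit. Hence, for $c\in C$, each point $c\pm h_i$ lies in $C$ or outside $[0,T]$. Placing the same sufficiently narrow smooth bump at each point of $C$ gives a nonconstant invariant.

**Level pairs.** The pairs exist because a continuous injective function on an interval is monotone. Condition (L) holds by construction. Condition (M) fails because $w$ is invariant.

**Brownian ascents.** Almost surely, a Brownian path has no local point of decrease (Dvoretzky et al., 1961). That is, for every open interval $I$ and every $r\in I$, either some $t<r$ in $I$ has $w(t)<w(r)$, or some $u>r$ in $I$ has $w(u)>w(r)$. A neighborhood of that pair lies in $K$. Every invariant on $I$ is therefore constant near $r$, which proves (M). ∎
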